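\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem*{Thm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{The sharp threshold for the Gamma limit of multiplicative deformations of the $z$-measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Christoffel deformation reweights a random partition by a squared polynomial. Lazag studied the limit $\xi\to1$ of the non-degenerate $z$-measures deformed by $(x-u)^2$. We determine how far such a multiplier may depart from a power of $|x|$ before this limit ceases to exist. Let $s\in\R$, let $\kappa\ge1$ be non-decreasing with $\kappa(r)=r^{o(1)}$, and consider all multipliers lying, up to constants, between $|x|^s/\kappa(|x|)$ and $|x|^s\kappa(|x|)$. We prove that the limit exists for all of them if and only if $\int^\infty dr/(r\kappa(r)^\beta)=\infty$, where $\beta=1$ if $z+z'+s$ is an odd integer and $\beta=1/2$ otherwise. For $\kappa=\log^\gamma$, the critical exponent is thus $\gamma=1$ in the first case and $\gamma=2$ in the second. When the integral converges, we construct multipliers for which the probability that a fixed site is occupied oscillates between values as close to $0$ and $1$ as one wishes. We also prove that, in all these classes, the one-point functions of two limit points differ by at most one particle in total.
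\end{abstract}

\maketitle

\noindent Keywords: determinantal point processes, Christoffel deformations, $z$-measures, Gamma process, Cauchy transforms

\section{Introduction}

\subsection{The $z$-measures and the Gamma process}
Let $\mathbb{Y}$ be the set of partitions and let $\Z'=\Z+1/2$. We view a partition as a configuration of particles through the map
\[
\mathfrak{S}:\lambda\mapsto\{\lambda_i-i+1/2,\ i=1,2,\dots\}\subset\Z'.
\]
The space $2^{\Z'}$ carries the product topology, and convergence of point processes always means weak convergence. The $z$-measures of Borodin and Olshanski \cite{bodist} are
\[
M_{z,z',\xi}(\lambda)=(1-\xi)^{zz'}\xi^{|\lambda|}(z)_\lambda(z')_\lambda\left(\frac{\dim\lambda}{|\lambda|!}\right)^2,\qquad (z)_\lambda=\prod_{(i,j)\in\lambda}(z+j-i),
\]
where $0<\xi<1$. Throughout the paper, $(z,z')$ is fixed and \emph{non-degenerate}: either $z'=\bar z\notin\R$ (principal series), or $z$ and $z'$ lie in the same interval $(m,m+1)$ with $m\in\Z$ (complementary series). As $\xi\to1$, the process $\mathfrak{S}_*M_{z,z',\xi}$ converges to a determinantal point process, the Gamma process \cite{bogamma}.

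\subsection{Christoffel deformations and general multipliers}
Let $g:\Z'\to(0,\infty)$ be such that $g$ and $1/g$ grow at most polynomially. We define a probability measure on $\mathbb{Y}$ by
\begin{equation}\label{def}
M^g_\xi(\lambda)=\mathrm{const}\cdot\prod_{i\ge1}\frac{g(\lambda_i-i+1/2)}{g(-i+1/2)}\;M_{z,z',\xi}(\lambda).
\end{equation}
All but finitely many factors equal $1$. The choice
\begin{equation}\label{christoffel}
g(x)=(x-u_1)^2\cdots(x-u_k)^2,\qquad u_i\in\R\setminus\Z',
\end{equation}
is the Christoffel deformation of order $k$, introduced by Lazag \cite{lazag}. He studies the limit $\xi\to1$ for $k=1$ through the asymptotics of hypergeometric functions \cite[Theorem 4.5]{lazag}. It is natural to ask how much of the polynomial structure is needed for a limit to exist. We answer this question for multipliers that are restricted only in size.

\subsection{Background and motivations}
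Olshanski \cite{olshanski} proved that expectations of multiplicative functionals with $g(x)=1+O(1/|x|)$ converge as $\xi\to1$. Such functionals also describe the Palm measures of the Gamma process \cite{bufetovolshanski}. Under suitable assumptions, a multiplier $g$ replaces the range $H$ of a projection kernel by $\sqrt g\,H$, see \cite{bufetov}. This operation preserves strong convergence of projections when $g$ and $1/g$ are bounded, so the difficulty lies in the unbounded case.

There are also results on the persistence of other local limits. Claeys and Silva \cite{claeyssilva} treat biorthogonal ensembles deformed by multipliers with values in $[0,1]$. Nazarov, Nikitin and Selemenchuk \cite{nns} treat iterated Christoffel transforms of symmetric weights on finite lattices. All these results give sufficient conditions for convergence. We are not aware of an earlier necessary and sufficient growth condition for \eqref{def}, or of an example of polynomial growth without a limit.

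\subsection{Main results}
We call \emph{gauge} a non-decreasing function $\kappa:[1/2,\infty)\to[1,\infty)$ such that $\kappa(r)=r^{o(1)}$ as $r\to\infty$. For $s\in\R$, let $\mathcal{M}(s,\kappa)$ be the set of multipliers $g$ for which there is a constant $C$ with
\[
\frac{|x|^s}{C\kappa(|x|)}\le g(x)\le C\kappa(|x|)\,|x|^s,\qquad x\in\Z'.
\]
No regularity of $g$ is assumed. We set
\[
\theta=z+z'+s,\qquad \beta=\begin{cases}1&\text{if $\theta$ is an odd integer},\\ 1/2&\text{otherwise.}\end{cases}
\]
Our main result is the following, see Theorems \ref{thmconv} and \ref{thmosc} for the precise statements.

\begin{Thm}
Let $(z,z')$ be non-degenerate, let $s\in\R$ and let $\kappa$ be a gauge. The process $\mathfrak{S}_*M^g_\xi$ converges as $\xi\to1$ for every $g\in\mathcal{M}(s,\kappa)$ if and only if
\begin{equation}\label{test}
\int_1^\infty\frac{dr}{r\,\kappa(r)^\beta}=\infty.
\end{equation}
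If \eqref{test} holds, the limit is determinantal with a projection kernel. If it fails, then for every $\delta>0$ there is $g\in\mathcal{M}(s,\kappa)$ for which the probability that the site $1/2$ is occupied has lower limit at most $\delta$ and upper limit at least $1-\delta$.
\end{Thm}

The case $\kappa=1$ already covers the deformations \eqref{christoffel} of every order, and products of arbitrary real powers $|x-u_i|^{s_i}$. One may further multiply by any function lying between $\log^{-2}(2+|x|)$ and $\log^{2}(2+|x|)$, unless $\theta$ is an odd integer, in which case the exponent $2$ must be replaced by $1$. Neither exponent can be increased.

The second result shows that the oscillation above is essentially the largest possible, see Theorem \ref{thmrank}.

\begin{Thm}
Let $(z,z')$ be non-degenerate and let $g\in\mathcal{M}(s,\kappa)$ for some $s$ and some gauge $\kappa$. Any two limit points of $\mathfrak{S}_*M^g_\xi$ as $\xi\to1$ are determinantal, with kernels differing by an operator of rank at most one. Their one-point functions are at distance at most $1$ in $\ell^1(\Z')$.
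\end{Thm}

The proofs use no asymptotics of hypergeometric functions. We encode the kernels by meromorphic functions with prescribed residues, as in Borodin's discrete Riemann--Hilbert problem \cite{borodin}. The obstruction to convergence is then a pairing of two such functions at infinity. It plays the role of the Wronskian in Weyl's limit point and limit circle alternative, and \eqref{test} is analogous to Carleman's condition for Jacobi matrices \cite{akhiezer}.

The two values of $\beta$ can be understood as follows. In our examples, the obstruction is a function of size about $|\zeta|^{-(\theta+1)/2}$ with a finite weighted norm. When $\theta$ is odd, a monomial has this size, and each dyadic scale adds $1/\kappa$ to the squared norm. Otherwise the function needs zeros and poles on a positive proportion of the scales, and each of them adds $1/\sqrt\kappa$.

\subsection{Organization of the paper}
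In Section \ref{sec2}, we write the deformed measures as Cauchy ensembles and describe the limit points of their kernels. In Section \ref{sec3}, we prove convergence under \eqref{test} and the rank one bound. In Section \ref{sec4}, we construct the oscillating examples.

\section{Deformed $z$-measures and meromorphic functions}\label{sec2}

\subsection{Notation}
We write $\Z'_\pm$ for the positive and negative half-integers, and $\ell^2$ for the real Hilbert space $\ell^2(\Z')$. The Lebesgue measure is denoted by $\mathrm{Leb}$, and $\Res_xF$ is the residue of $F$ at $x$. We set
\[
\alpha=\frac{\theta+1}{2},
\]
so that $\beta=1$ exactly when $\alpha\in\Z$. A point process is determinantal with kernel $K$ if the probability that it contains given distinct points $x_1,\dots,x_n$ is $\det(K(x_i,x_j))_{i,j=1}^n$.

\begin{rem}
In \cite{lazag}, the deformation is written as a product over the non-zero rows, without denominators, and the limit theorem is stated for a kernel multiplied by $(1-\xi)^2$. We use \eqref{def} because, for $z$ a positive integer, this is the normalization that gives the Christoffel deformation of the Meixner ensemble. Our statements concern the probability measures themselves, so no rescaling appears. No formula of \cite{lazag} is used in the proofs.
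\end{rem}

\subsection{Cauchy ensembles}
\begin{defi}
Let $w$ be a positive summable function on $\Z'$. The \emph{Cauchy ensemble} $\P_w$ gives to the configuration $(\Z'_-\setminus\{y_1,\dots,y_p\})\cup\{x_1,\dots,x_p\}$, where $p\ge0$, the $x_i\in\Z'_+$ are distinct and the $y_i\in\Z'_-$ are distinct, a probability proportional to
\[
\prod_{i=1}^pw(x_i)w(y_i)\cdot\left[\det\left(\frac1{x_i-y_j}\right)_{i,j=1}^p\right]^2.
\]
\end{defi}

The next Proposition is essentially contained in \cite{bodist} and \cite{bogamma}. We include the short proof.

\begin{prop}\label{propcauchy}
The process $\P_w$ is determinantal. Its kernel is the orthogonal projection $K_w$ onto the space of $f\in\ell^2$ such that
\begin{equation}\label{graphF}
f(x)=\sqrt{w(x)}\,F(x)\quad(x>0),\qquad F(\zeta)=\sum_{y<0}\frac{\sqrt{w(y)}f(y)}{\zeta-y}.
\end{equation}
The range of $1-K_w$ is the space of $h\in\ell^2$ such that
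\begin{equation}\label{graphG}
h(y)=\sqrt{w(y)}\,G(y)\quad(y<0),\qquad G(\zeta)=\sum_{x>0}\frac{\sqrt{w(x)}h(x)}{\zeta-x}.
\end{equation}
\end{prop}

\begin{proof}
The matrix $A(x,y)=\sqrt{w(x)w(y)}/(x-y)$ defines a Hilbert--Schmidt operator from $\ell^2(\Z'_-)$ to $\ell^2(\Z'_+)$. The space \eqref{graphF} is its graph, and \eqref{graphG} is the graph of $-A^*$, which is the orthogonal complement.

On a finite window, the maximal minors of $\binom{A}{1}$ are, up to sign, the minors of $A$, so the statement is the Cauchy--Binet formula. As the window grows, the truncations of $A$ converge in Hilbert--Schmidt norm. Hence the projections converge, and so do the normalizing constants $\det(1+A^*A)$.
\end{proof}

Let $\mathcal{W}(\theta,\kappa)$ be the set of weights $w$ for which there is a constant $C$ with
\[
\frac{|x|^{\theta\sgn x}}{C\kappa(|x|)}\le w(x)\le C\kappa(|x|)\,|x|^{\theta\sgn x},\qquad x\in\Z'.
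\]

\begin{prop}\label{propweight}
Put $\rho(x)=\Gamma(x+z+1/2)\Gamma(x+z'+1/2)$, which is positive on $\Z'$, and
\begin{equation}\label{gtow}
w(x)=\frac{(g(x)\rho(x))^{\sgn x}}{\Gamma(|x|+1/2)^2},\qquad w_\xi(x)=\xi^{|x|}w(x).
\end{equation}
Then $\mathfrak{S}_*M^g_\xi=\P_{w_\xi}$, and $g\mapsto w$ is a bijection from $\mathcal{M}(s,\kappa)$ onto $\mathcal{W}(\theta,\kappa)$.
\end{prop}

\begin{proof}
Write $\mathfrak{S}(\lambda)=(\Z'_-\setminus\{y_i\})\cup\{x_i\}$, so that $x_i$ and $|y_i|$ are the modified Frobenius coordinates of $\lambda$. We have $|\lambda|=\sum_i(x_i+|y_i|)$, and the classical formulas (see \cite{bodist})
\[
\frac{\dim\lambda}{|\lambda|!}=\frac{\left|\det\left(1/(x_i-y_j)\right)\right|}{\prod_i\Gamma(x_i+1/2)\Gamma(|y_i|+1/2)},\qquad (z)_\lambda=\prod_i\frac{\Gamma(z+x_i+1/2)}{\Gamma(z+y_i+1/2)}.
\]
The product in \eqref{def} equals $\prod_ig(x_i)/g(y_i)$, which gives the first claim. For $g=1$, Stirling's formula and the reflection formula give
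\[
w(x)\sim x^{z+z'}\quad(x\to+\infty),\qquad w(x)\sim\frac{\sin\pi z\,\sin\pi z'}{\pi^2}\,|x|^{-z-z'}\quad(x\to-\infty).
\]
The second claim follows.
\end{proof}

\subsection{Limit points of the kernels}
Every sequence $\xi_n\to1$ has a subsequence along which the projections $K_{w_\xi}$ converge weakly to an operator $K$ with $0\le K\le1$. We call such a $K$ a \emph{limit kernel}. Along this subsequence, $\P_{w_\xi}$ converges to the determinantal process with kernel $K$.

\begin{defi}
Let $\mathcal{T}^\pm$ be the space of meromorphic functions $F$, real on the real axis, such that
\[
|F(\zeta)|\le \frac{C(1+|\zeta|)^m}{\dist(\zeta,\Z'_\pm)}
\]
for some $C$ and $m$. In particular, the poles of $F$ are simple and lie in $\Z'_\pm$. The \emph{trace} of $F\in\mathcal{T}^\pm$ is the function
\[
\tau_w^\pm F(x)=\begin{cases}w(x)^{-1/2}\Res_xF,&x\in\Z'_\pm,\\ w(x)^{1/2}F(x),&x\in\Z'_\mp.\end{cases}
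\]
We denote by $H_w^\pm$ the space of those traces which belong to $\ell^2$.
\end{defi}

\begin{prop}\label{proplimit}
Let $w\in\mathcal{W}(\theta,\kappa)$. Every limit kernel $K$ satisfies $\Ran K\subset H_w^-$ and $\Ran(1-K)\subset H_w^+$.
\end{prop}

\begin{proof}
Let $v\in\ell^2$ and $f_\xi=K_{w_\xi}v$, and let $F_\xi$ be given by \eqref{graphF}. Put $x_j=j-1/2$ and $\Pi(\zeta)=\prod_{j=1}^m(\zeta-x_j)$, with $m$ so large that $\sum_{y<0}\sqrt{w(y)}/|\Pi(y)|<\infty$. Partial fractions give
\[
\frac{F_\xi(\zeta)}{\Pi(\zeta)}=\sum_{y<0}\frac{\sqrt{w_\xi(y)}f_\xi(y)}{\Pi(y)(\zeta-y)}+\sum_{j=1}^m\frac{f_\xi(x_j)}{\sqrt{w_\xi(x_j)}\,\Pi'(x_j)(\zeta-x_j)}.
\]
Along the subsequence defining $K$, we have $f_\xi\to Kv$ pointwise, with $|f_\xi|\le\|v\|$. By dominated convergence, the values and residues of $F_\xi$ converge to those of a function $F\in\mathcal{T}^-$. Hence $\tau_w^-F=Kv$. The second inclusion follows in the same way from \eqref{graphG}.
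\end{proof}

\begin{prop}\label{proppair}
Let $F\in\mathcal{T}^-$ and $G\in\mathcal{T}^+$ have traces $f=\tau_w^-F$ and $h=\tau_w^+G$ in $\ell^2$. Then there is a polynomial $P$ such that
\begin{equation}\label{pair}
F(\zeta)G(\zeta)=P(\zeta)+\sum_{x\in\Z'}\frac{f(x)h(x)}{\zeta-x}.
\end{equation}
\end{prop}

\begin{proof}
The poles of $FG$ are simple, and $\Res_x(FG)=f(x)h(x)$ is summable. The difference between $FG$ and the series is therefore entire. It grows at most polynomially on the circles $|\zeta|=N$, $N=1,2,\dots$, so it is a polynomial.
\end{proof}

\section{Convergence below the threshold}\label{sec3}

\subsection{Statement of the results}
In this section, $\kappa$ is a gauge, $g\in\mathcal{M}(s,\kappa)$, and $w$ is given by \eqref{gtow}.

\begin{thm}\label{thmconv}
Assume that \eqref{test} holds. Then $\ell^2$ is the orthogonal direct sum of $H_w^-$ and $H_w^+$. As $\xi\to1$, the process $\mathfrak{S}_*M^g_\xi$ converges to the determinantal process whose kernel is the orthogonal projection onto $H_w^-$.
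\end{thm}

\begin{thm}\label{thmrank}
Whether or not \eqref{test} holds, there are an orthogonal projection $K_0$ and a vector $\psi\in\ker K_0$, of norm $0$ or $1$, such that every limit kernel has the form
\[
K_0(x,y)+t\,\psi(x)\psi(y),\qquad t\in[0,1].
\]
In particular, any two limit kernels satisfy $\sum_x|K(x,x)-K'(x,x)|\le1$.
\end{thm}

\subsection{Dyadic estimates}
Let $d=\dist(\alpha,\Z)$ if $\alpha\notin\Z$, and $d=1/2$ otherwise. We regularize the gauge by setting
\[
\kappa_n=\sup_{i\ge0}2^{-di}\kappa(2^{n+i+1}),\qquad n\ge-1.
\]
Then
\begin{equation}\label{reg}
\kappa(2^{n+1})\le\kappa_n\le\kappa_{n+1}\le2^d\kappa_n.
\end{equation}
Since $\kappa(r)=O(r^{d/2})$, the terms with $i\ge n$ in the supremum are bounded. Thus $\kappa_n\le C\kappa(2^{2n+1})$ for $n\ge0$. As $\kappa$ is monotone, \eqref{test} implies
\begin{equation}\label{testn}
\sum_n\kappa_n^{-\beta}=\infty.
\end{equation}

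Fix $F,G,f,h$ as in Proposition \ref{proppair}. In this section, constants $C$ may depend on these data and on $w$ and $\kappa$, but not on $n$. For $n\ge-1$, let $I_n=\Z'\cap[2^n,2^{n+1})$ and
\[
e_n=\sum_{|x|\in I_n}\left(f(x)^2+h(x)^2\right),
\]
so that $\sum e_n<\infty$. We measure the residues by
\[
\mu_n=2^{n(\alpha-1)}\sum_{y\in-I_n}|\Res_yF|,\qquad \nu_n=2^{-n\alpha}\sum_{x\in I_n}|\Res_xG|.
\]
For $n\ge0$, let $D_n=\{\operatorname{Re}\zeta\ge0,\ 2^{n-1}\le|\zeta|\le2^{n+2}\}$. We measure the values by
\[
a_n=2^{n\alpha}\max_{D_n}|F|,\qquad b_n=2^{n(1-\alpha)}\max_{-D_n}|G|.
\]
The \emph{reflection} replaces $w(x)$ by $w(-x)$ and $(F(\zeta),G(\zeta))$ by $(G(-\zeta),F(-\zeta))$. It changes $\alpha$ into $1-\alpha$, exchanges $a_n$ with $b_n$ and $\mu_n$ with $\nu_n$, and preserves $d$, $e_n$ and $|\langle f,h\rangle|$.

We shall use Boole's inequality \cite{boole}, \cite{loomis}: for finitely many real numbers $c_j,x_j$ and for $T>0$,
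\begin{equation}\label{boole}
\mathrm{Leb}\left\{t\in\R:\ \Big|\sum_j\frac{c_j}{t-x_j}\Big|>T\right\}\le\frac{4}{T}\sum_j|c_j|.
\end{equation}
The following two Lemmas are proved in Subsection \ref{seclemmas}.

\begin{lem}\label{lemgrowth}
We have $\mu_n+\nu_n\le C\sqrt{\kappa_ne_n}$ and $\sum_n(a_n^2+b_n^2)/\kappa_n<\infty$.
\end{lem}

\begin{lem}\label{lemnonres}
Assume that $\alpha\notin\Z$. For $n\ge0$, set
\[
A_n=2^{-dn}+\sum_{k\ge-1}2^{-d|n-k|}\mu_k,\qquad B_n=2^{-dn}+\sum_{k\ge-1}2^{-d|n-k|}\nu_k.
\]
Then $a_n\le CA_n$, $b_n\le CB_n$ and $A_n+B_n\le C\sqrt{\kappa_n}$. Moreover, for all $T>0$,
\begin{align}
\mathrm{Leb}\{t\in[2^n,2^{n+1}]:\ 2^{n\alpha}|F(-t)|>T\}&\le C2^nA_n/T,\label{weakF}\\
\mathrm{Leb}\{t\in[2^n,2^{n+1}]:\ 2^{n(1-\alpha)}|G(t)|>T\}&\le C2^nB_n/T,\label{weakG}
\end{align}
with $C$ independent of $T$.
\end{lem}

\subsection{Proof of Theorem \ref{thmrank}}
By Lemma \ref{lemgrowth} and \eqref{reg},
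\[
|F(i2^n)G(i2^n)|\le2^{-n}a_nb_n\le C2^{-n}\kappa_n\to0.
\]
Hence $P=0$ in \eqref{pair}, and dominated convergence gives
\begin{equation}\label{wronskian}
\langle f,h\rangle=\lim_{t\to+\infty}it\,F(it)G(it).
\end{equation}
It follows that
\[
\langle f_1,h_1\rangle\langle f_2,h_2\rangle=\langle f_1,h_2\rangle\langle f_2,h_1\rangle
\]
for all $f_1,f_2\in H_w^-$ and $h_1,h_2\in H_w^+$. This identity extends to the closures. Let $V=\overline{H_w^-}\cap\overline{H_w^+}$. Taking $f_j=h_j\in V$ gives equality in the Cauchy--Schwarz inequality, so $\dim V\le1$.

Let $K$ be a limit kernel. Since $K$ is self-adjoint, Proposition \ref{proplimit} shows that $K=0$ on $(H_w^-)^\perp$ and $K=1$ on $(H_w^+)^\perp$. These two subspaces are therefore orthogonal. The orthogonal complement of their sum is $V$, and it is invariant under $K$. We take for $K_0$ the projection onto $(H_w^+)^\perp$, and for $\psi$ a unit vector of $V$, or $0$ if $V=0$. \qed

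\subsection{Proof of Theorem \ref{thmconv}}
It suffices to prove that $H_w^-\perp H_w^+$. Indeed, for every limit kernel $K$ and every $v\in\ell^2$, the identity $v=Kv+(1-K)v$ is then the orthogonal decomposition of $v$ along these two spaces. So there is only one limit kernel, and it is the announced projection.

Suppose on the contrary that $|\langle f,h\rangle|=1$ for some $F$ and $G$ as above. We shall contradict \eqref{testn}.

\medskip
\noindent\textbf{Step 1: the case $\alpha\in\Z$.}
For any $\alpha$, formula \eqref{wronskian} gives
\begin{equation}\label{lower}
\liminf_{n\to\infty}a_nb_n\ge1.
\end{equation}
By Lemma \ref{lemgrowth}, we get $\sum1/\kappa_n<\infty$. This is the desired contradiction when $\alpha\in\Z$. From now on, we assume that $\alpha\notin\Z$.

\medskip
\noindent\textbf{Step 2: $F$ is small at few lattice points.}
Set $E_n=e_{n-1}+e_n+e_{n+1}+2^{-n/2}$, a summable sequence, and
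\[
S_n(\eta)=\{x\in I_n:\ 2^{n\alpha}|F(x)|<\eta\}.
\]
We claim that there are $n_0$ and $C$ such that
\begin{equation}\label{small}
\#S_n(\eta)\le C2^n(E_n+\eta B_n)\qquad\text{for all }n\ge n_0,\ \eta>0.
\end{equation}

Since $P=0$, formula \eqref{pair} can be written
\[
tF(t)G(t)=\langle f,h\rangle+\sum_{x\in\Z'}\frac{xf(x)h(x)}{t-x}.
\]
Let $t\in[2^n,2^{n+1}]$. If $x\notin I_{n-1}\cup I_n\cup I_{n+1}$, then $|x/(t-x)|\le C\min(1,2^{-n}|x|)$. By dominated convergence, these terms contribute at most $1/4$ for $n\ge n_0$. By \eqref{boole}, the other terms contribute at most $1/4$ outside a set of $t$ of measure at most $C2^nE_n$. Outside this set, $|tF(t)G(t)|\ge1/2$, and so
\[
2^{n\alpha}|F(t)|\cdot2^{n(1-\alpha)}|G(t)|\ge1/4.
\]
Together with \eqref{weakG}, this gives, for all $\eta'>0$,
\begin{equation}\label{smallcont}
\mathrm{Leb}\{t\in[2^n,2^{n+1}]:\ 2^{n\alpha}|F(t)|<\eta'\}\le C2^n(E_n+\eta'B_n).
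\end{equation}

By Cauchy's estimate, $2^{n\alpha}|F'|\le C2^{-n}a_n$ on $[2^n,2^{n+1}]$. The unit intervals centered at the points of $S_n(\eta)$ are therefore contained in the set \eqref{smallcont} with $\eta'=\eta+C2^{-n}a_n$. Since $2^{-n}a_nB_n\le C2^{-n}\kappa_n\le C2^{-n/2}$, we obtain \eqref{small}.

\medskip
\noindent\textbf{Step 3: a second bound for the residues.}
For $x\in I_n\setminus S_n(\eta)$, we have
\[
|\Res_xG|=\frac{|f(x)h(x)|}{|F(x)|}\le\frac{2^{n\alpha}}{\eta}|f(x)h(x)|.
\]
For $x\in S_n(\eta)$, we use instead
\[
|\Res_xG|=\sqrt{w(x)}\,|h(x)|\le C\sqrt{\kappa_n}\,2^{n(\alpha-1/2)}|h(x)|.
\]
We sum over $I_n$ and apply the Cauchy--Schwarz inequality and \eqref{small}. This gives
\[
\nu_n\le\frac{e_n}{\eta}+C\sqrt{\kappa_ne_n(E_n+\eta B_n)}.
\]
Let $0<\delta<1$ and choose $\eta=E_n/(\delta B_n)$. Since $e_n\le E_n$, we get
\begin{equation}\label{key}
\nu_n\le\delta B_n+C\delta^{-1/2}\sqrt{\kappa_n}\,E_n,\qquad n\ge n_0.
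\end{equation}

\medskip
\noindent\textbf{Final step.}
The sequence $u_n=\nu_n/\sqrt{\kappa_n}$, $n\ge-1$, is bounded by Lemma \ref{lemgrowth}. The positive operator
\[
(\Phi u)_n=\sum_{k\ge-1}2^{-d|n-k|/2}u_k
\]
is bounded on $\ell^1$ and on $\ell^\infty$. We fix $\delta$ so that $\delta\Phi$ has norm at most $1/2$ on both spaces. By \eqref{reg},
\begin{equation}\label{Bu}
B_n/\sqrt{\kappa_n}\le2^{-dn}+(\Phi u)_n.
\end{equation}
Thus \eqref{key} gives $u\le\delta\Phi u+v$ for some non-negative $v\in\ell^1$, where the finitely many indices $n<n_0$ are absorbed into $v$. As $u$ is bounded, iteration gives $u\le\sum_{j\ge0}(\delta\Phi)^jv$, so $u\in\ell^1$.

By \eqref{Bu}, we have $\sum B_n/\sqrt{\kappa_n}<\infty$. By reflection, $\sum A_n/\sqrt{\kappa_n}<\infty$ as well. On the other hand, \eqref{lower} and Lemma \ref{lemnonres} show that $A_n+B_n$ is bounded away from $0$. Hence $\sum\kappa_n^{-1/2}<\infty$, which contradicts \eqref{testn}. \qed

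\subsection{Proofs of the Lemmas}\label{seclemmas}
By reflection, it is enough to prove the statements concerning $F$. We write $c(y)=\Res_yF$.

\begin{proof}[Proof of Lemma \ref{lemgrowth}]
For $y\in-I_n$, we have $|c(y)|\le C\sqrt{\kappa_n}\,2^{-n\theta/2}|f(y)|$. The bound on $\mu_n$ follows from the Cauchy--Schwarz inequality.

Let $m$ be a power of $2$ which exceeds both $|\alpha-1|+1$ and the growth exponent of $F$ in the definition of $\mathcal{T}^-$. Let $2^n\ge4m$. We cut $I_n$ into $4m$ consecutive blocks of equal length, and choose in every second block a point where $|f|$ is minimal. We obtain points $x_1,\dots,x_{2m}$, at mutual distances at least $2^n/(4m)$, with $f(x_j)^2\le4m2^{-n}e_n$. Hence
\[
2^{n\alpha}|F(x_j)|\le C\sqrt{\kappa_ne_n}.
\]

Set $\Pi(\zeta)=\zeta^{-m}\prod_{j=1}^{2m}(\zeta-x_j)$. The function $F/\Pi$ tends to $0$ on the circles $|\zeta|=N$, $N=1,2,\dots$, so the residue theorem gives
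\[
F(\zeta)=\sum_{j=1}^{2m}\frac{\Pi(\zeta)F(x_j)}{\Pi'(x_j)(\zeta-x_j)}+\sum_{y<0}\frac{\Pi(\zeta)c(y)}{\Pi(y)(\zeta-y)}.
\]
Let $\zeta\in D_n$. By the separation of the $x_j$, the coefficient of each $F(x_j)$ is bounded. For $y\in-I_k$, we have
\[
|\Pi(\zeta)|\le C2^{mn},\qquad|\Pi(y)|\ge C^{-1}2^{mn}2^{m|k-n|},\qquad|\zeta-y|\ge2^{n-1}.
\]
Using \eqref{reg}, we deduce that
\[
a_n\le C\sqrt{\kappa_ne_n}+C\sum_k2^{-m|k-n|}2^{(n-k)(\alpha-1)}\mu_k\le C\sqrt{\kappa_n}\sum_k2^{-|k-n|/2}\sqrt{e_k}.
\]
The last sum is square summable in $n$, by Young's convolution inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemnonres}]
Lemma \ref{lemgrowth} and \eqref{reg} give $A_n\le C\sqrt{\kappa_n}$ and $a_n+\mu_n\le C2^{dn/2}$. Let $m=\lfloor\alpha\rfloor$, so that both $\alpha-m$ and $m+1-\alpha$ are at least $d$. Then
\[
\sum_{y<0}|y|^{m-1}|c(y)|\le C\sum_k2^{-k(\alpha-m)}\mu_k<\infty.
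\]
We may thus define a function $R$ by
\begin{equation}\label{subtracted}
\zeta^mF(\zeta)=\sum_{y<0}\frac{y^mc(y)}{\zeta-y}+R(\zeta).
\end{equation}
Its only possible pole is at $0$, and it grows at most polynomially on the circles $|\zeta|=N$. It is therefore a Laurent polynomial. As $\zeta\to+\infty$, the series tends to $0$ by dominated convergence, and so does the left-hand side by the bound on $a_n$. Hence $R(\zeta)=O(1/|\zeta|)$ for $|\zeta|\ge1/2$.

Let $2^{n-1}\le|\zeta|\le2^{n+2}$. We estimate $2^{n\alpha}|F(\zeta)|$ by means of \eqref{subtracted}. The term $R$ contributes at most $C2^{-dn}$. If $|\zeta-y|\ge2^{\max(n,k)-1}$ for all $y\in-I_k$, then these $y$ contribute at most
\[
C\,2^{n(\alpha-m)}\,2^{k(m+1-\alpha)}\,2^{-\max(n,k)}\mu_k\le C2^{-d|n-k|}\mu_k.
\]
For $\zeta\in D_n$, this applies to every $k$ and gives $a_n\le CA_n$.

For $\zeta=-t$ with $t\in[2^n,2^{n+1}]$, it applies whenever $|k-n|\ge2$. We obtain
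\[
2^{n\alpha}|F(-t)|\le CA_n+C2^{n(\alpha-m)}\Big|\sum_{|k-n|\le1}\ \sum_{y\in-I_k}\frac{y^mc(y)}{t+y}\Big|.
\]
If $T\le2CA_n$, then \eqref{weakF} is trivial. Otherwise it follows from \eqref{boole}, since the coefficients of the last sum satisfy $2^{n(\alpha-m)}\sum|y^mc(y)|\le C2^nA_n$.
\end{proof}

\section{Oscillation above the threshold}\label{sec4}

\subsection{Statement of the result}
\begin{thm}\label{thmosc}
Let $s\in\R$, and let $\kappa$ be a gauge for which the integral in \eqref{test} is finite. For every $\delta>0$, there is $g\in\mathcal{M}(s,\kappa)$ such that
\[
\liminf_{\xi\to1}M^g_\xi\left(\tfrac12\in\mathfrak{S}(\lambda)\right)\le\delta,\qquad\limsup_{\xi\to1}M^g_\xi\left(\tfrac12\in\mathfrak{S}(\lambda)\right)\ge1-\delta.
\]
\end{thm}

By Proposition \ref{propweight}, it suffices to construct a suitable $w\in\mathcal{W}(\theta,\kappa)$. We shall make $w$ large on a lacunary sequence of short intervals and small elsewhere. The idea is that each of these intervals holds one particle or one hole, and that the factor $\xi^{|x|}$ switches them on one after the other. Since particles and holes are equal in number, the site $1/2$ has to compensate for their balance. The proof consists in exhibiting test vectors in the ranges of $K_{w_\xi}$ and $1-K_{w_\xi}$.

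\subsection{Construction of the weight}
Let $N_0=1$. For $j\ge1$, let $N_j=2N_{j-1}$ if $4N_{j-1}^2\le\kappa(16^j)$, and $N_j=N_{j-1}$ otherwise. Then
\begin{equation}\label{Nj}
N_j^2\le\kappa(16^j),\qquad\sum_jN_j^{-2\beta}<\infty.
\end{equation}
Indeed, the indices where $N_j$ doubles contribute a geometric series, and $N_j^2>\kappa(16^j)/4$ at the other indices. In particular, $\sum N_j^{-2}<\infty$ for both values of $\beta$.

\begin{lem}\label{lemskeleton}
There is a sequence of integers $m_0=0,m_1,m_2,\dots$, with increments $\sigma_j=m_j-m_{j-1}\in\{-1,0,1\}$, such that:
\begin{enumerate}
\item[(i)] the sequences $m_j$ and $\Sigma_j=\sum_{i=1}^j(m_i+\alpha)$ are bounded;
\item[(ii)] each of the values $-1$ and $0$ is taken infinitely often;
\item[(iii)] $\sum_{j:\,\sigma_j\ne0}N_j^{-1}<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix an integer $M\ge|\alpha|+1$.

Suppose that $\alpha\notin\Z$. Then (iii) follows from \eqref{Nj}. We let $m_j$ climb to $M$ by unit steps and stay there as long as $\Sigma_j<0$, then descend to $-M$ and stay there as long as $\Sigma_j>0$, and so on. Each waiting step moves $\Sigma_j$ towards the required sign by an amount in $[1,2M]$, and each passage changes it by at most $4M^2$. By induction, $\Sigma_j\in[0,4M^2]$ on leaving $M$, and $\Sigma_j\in[-4M^2,0]$ on leaving $-M$. This gives (i) and (ii).

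Suppose that $\alpha\in\Z$. We move to $-\alpha$ and stay there, except for infinitely many excursions
\[
-\alpha\ \to\ -\alpha+M\ \to\ -\alpha-M\ \to\ -\alpha
\]
of $4M$ unit steps. Each excursion visits $-1$ and $0$, and its total contribution to $\Sigma_j$ is zero. Since $N_j\to\infty$, we may postpone the $i$-th excursion until $N_j\ge2^i$. This ensures (iii).
\end{proof}

Let $L\ge4$ be an integer, to be chosen large. \emph{From now on, constants $C$ may depend on the sequences $(N_j)$ and $(m_j)$ and on $\alpha$, but not on $L$, $n$, $j$ or $k$.} We set
\[
r_j=16^jL,\qquad\varepsilon_j=\frac1{LN_j},\qquad\gamma_j=\frac{16^{2\alpha j}}{r_j}=\frac{16^{\theta j}}{L}.
\]
Observe that $\varepsilon_jr_j$ is an integer, that $\varepsilon_j/2\le\varepsilon_{j+1}\le\varepsilon_j\le1/L$, and that
\begin{equation}\label{sumeps}
\sum_j\varepsilon_j^2+\sum_{j:\,\sigma_j\ne0}\varepsilon_j\le\frac CL.
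\end{equation}
We partition $\Z'$ into the sets
\[
J_0=\{|x|<4L\},\qquad J_j=\{r_j/4\le|x|<4r_j\},\quad j\ge1.
\]
If $\sigma_j=0$, we put $\Lambda_j=\emptyset$. Otherwise we put
\[
\Lambda_j=\{x\in\Z':\ |x-\sigma_jr_j|<\varepsilon_jr_j\}.
\]
This set has $2\varepsilon_jr_j$ points, is symmetric about $\sigma_jr_j$, and lies in $\{r_j/2\le|x|\le3r_j/2\}$. The weight is
\[
w(x)=\begin{cases}
1,&x=1/2,\\
L^{-2},&x\in J_0\setminus\{1/2\},\\
\varepsilon_j^{-2}\gamma_j^{\sgn x},&x\in\Lambda_j,\\
\varepsilon_j^{2}\,\gamma_j^{\sgn x},&x\in J_j\setminus\Lambda_j,\ j\ge1.
\end{cases}
\]
For $x\in J_j$ with $j\ge1$, we have $|x|\ge16^j$, and so $\varepsilon_j^{-2}\le L^2\kappa(|x|)$ by \eqref{Nj}. Thus $w\in\mathcal{W}(\theta,\kappa)$, with a constant depending on $L$.

\subsection{Test functions}
For $\sigma_j\ne0$, we define
\[
U_j(\zeta)=1-\frac{\zeta}{\sigma_jr_j},\qquad V_j(\zeta)=\frac1{\#\Lambda_j}\sum_{y\in\Lambda_j}\frac1{1-\zeta/y}.
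\]
The function $V_j$ is a version of $1/U_j$ whose pole is spread over $\Lambda_j$. We have
\begin{equation}\label{own}
\begin{aligned}
&|U_j|\le5\ \text{ on }J_j,&\qquad&|U_j|\le\varepsilon_j\ \text{ on }\Lambda_j,\\
&|V_j(x)|\le1\ \text{ if }\sigma_jx<0,&&|\Res_yV_j|\le1/\varepsilon_j\ \text{ for }y\in\Lambda_j.
\end{aligned}
\end{equation}
For $n\ge1$, we set
\[
F_n=\prod_{\substack{j\le n\\ \sigma_j=1}}U_j\prod_{\substack{j\le n\\ \sigma_j=-1}}V_j,\qquad G_n=\frac1{\zeta-1/2}\prod_{\substack{j\le n\\ \sigma_j=-1}}U_j\prod_{\substack{j\le n\\ \sigma_j=1}}V_j.
\]
These rational functions have simple poles, lying in $\Z'_-$ for $F_n$ and in $\Z'_+$ for $G_n$. At infinity, $F_n=O(|\zeta|^{m_n})$ and $G_n=O(|\zeta|^{-m_n-1})$. We denote by $F_{n,k}$ and $G_{n,k}$ the same products with the factor of index $k$ removed, if there is one.

\begin{lem}\label{lemprod}
For $k\ge1$ and $x\in J_k$, we have, with $(k-n)_+=\max(k-n,0)$,
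\[
|F_{n,k}(x)|\le C^{1+(k-n)_+}16^{-\alpha k},\qquad|G_{n,k}(x)|\le C^{1+(k-n)_+}\frac{16^{\alpha k}}{r_k}.
\]
On $J_0$, the functions $F_n(\zeta)$ and $(\zeta-1/2)G_n(\zeta)$ are bounded by $C$. Both are at least $1/2$ at $\zeta=1/2$.
\end{lem}

\begin{proof}
Let $k\ge0$ and $x\in J_k$. If $j>k$, then $|x/y|\le8\cdot16^{k-j}\le1/2$ for $y\in\Lambda_j$. Hence $|U_j(x)|$ and $|V_j(x)|$ are at most $1+C16^{k-j}$. This gives the upper bound on $J_0$. At the point $1/2$, each factor is within $2/r_j$ of $1$, which gives the lower bound.

If $1\le j<k$, then $r_j/|x|\le4\cdot16^{j-k}$. The mean of $|y|$ over $\Lambda_j$ is $r_j$, so
\[
|U_j(x)|\le\frac{|x|}{r_j}\left(1+C16^{j-k}\right),\qquad|V_j(x)|\le\frac{r_j}{|x|-3r_j/2}\le\frac{r_j}{|x|}\left(1+C16^{j-k}\right).
\]
The product of all the error factors is bounded. With $p=\min(k-1,n)$, we therefore have $|F_{n,k}(x)|\le CQ$ and $|G_{n,k}(x)|\le C/(r_kQ)$, where
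\[
Q=\prod_{j=1}^p\left(\frac{|x|}{r_j}\right)^{\sigma_j}=\left(\frac{|x|}{r_{p+1}}\right)^{m_p}16^{m_1+\dots+m_p}.
\]
By Lemma \ref{lemskeleton}(i), $m_p$ is bounded and $m_1+\dots+m_p=-\alpha p+O(1)$. Since $k-p\le1+(k-n)_+$, both $16^{\alpha k}Q$ and its inverse are at most $C^{1+(k-n)_+}$.
\end{proof}

\subsection{Proof of Theorem \ref{thmosc}}
We define $\xi_n\in(0,1)$ by
\[
\xi_n^{r_n}=\varepsilon_n^{1/3}.
\]
Since $\varepsilon_n\ge2^{-n}/L$, we have $\xi_n\to1$ and $\xi_n^{1/2}\ge1/2$. We abbreviate $\xi=\xi_n$.

\medskip
\noindent\textbf{Step 1: the case $m_n=-1$.}
The function $F_n$ vanishes at infinity, so it is the sum of its principal parts. By \eqref{graphF}, its trace $f=\tau^-_{w_\xi}F_n$ belongs to the range of $K_{w_\xi}$. Lemma \ref{lemprod} gives $f(1/2)^2\ge1/8$. We claim that, for $L$ large,
\begin{equation}\label{energy}
\sum_{x\ne1/2}f(x)^2\le CL^{-1/3}.
\end{equation}
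The set $J_0\setminus\{1/2\}$ contributes at most $C/L$, since it contains no pole.

Let $1\le k\le n$. We use \eqref{own}, Lemma \ref{lemprod} and the identity $\gamma_k16^{-2\alpha k}=1/r_k$. The only points of $J_k$ where $f$ may not vanish are of the following three types.
\begin{itemize}
\item At a positive point of $J_k\setminus\Lambda_k$, we have $f(x)^2\le C\varepsilon_k^2/r_k$. These points contribute at most $C\varepsilon_k^2$.
\item If $\sigma_k=1$ and $x\in\Lambda_k$, then $f(x)^2\le C\varepsilon_k^{-2}\varepsilon_k^2/r_k$. These points contribute at most $C\varepsilon_k$.
\item If $\sigma_k=-1$ and $x\in\Lambda_k$, then $|\Res_xF_n|^2\le C\varepsilon_k^{-2}16^{-2\alpha k}$ and $1/w_\xi(x)\le\varepsilon_k^2\gamma_k\,\xi^{-3r_k/2}$. These points contribute at most $C\varepsilon_k\,\xi^{-3r_k/2}$.
\end{itemize}
For the last type, put $t=16^{k-n}$. Using $\varepsilon_n\ge2^{k-n}\varepsilon_k$ and then the weighted arithmetic--geometric mean inequality, we get
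\[
\varepsilon_k\,\xi^{-3r_k/2}=\varepsilon_k\,\varepsilon_n^{-t/2}\le2\varepsilon_k^{1-t/2}\le2\varepsilon_k+2\cdot16^{k-n}L^{-1/2}.
\]
By \eqref{sumeps}, the sets $J_1,\dots,J_n$ contribute at most $CL^{-1/2}$ in total.

Now let $k=n+i$ with $i\ge1$. The function $F_n=F_{n,k}$ has no pole in $J_k$. The sum of $w$ over the positive points of $J_k$ is at most $C\varepsilon_k^{-1}r_k\gamma_k$, and $\xi^{|x|}\le\xi^{r_k/4}=\varepsilon_n^{16^i/12}$ on $J_k$. By Lemma \ref{lemprod} and the bound $\varepsilon_k^{-1}\le2^i\varepsilon_n^{-1}$, the set $J_k$ contributes at most
\[
C^i\,\varepsilon_n^{16^i/12-1}\le\left(CL^{-1/3}\right)^i.
\]
Summing over $i$ proves \eqref{energy}. Since $f\in\Ran K_{w_\xi}$, we conclude that
\begin{equation}\label{high}
K_{w_\xi}\left(\tfrac12,\tfrac12\right)\ge\frac{f(1/2)^2}{\|f\|^2}\ge1-CL^{-1/3}.
\end{equation}

\medskip
\noindent\textbf{Step 2: the case $m_n=0$.}
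This time $G_n$ vanishes at infinity. By \eqref{graphG}, its trace $h=\tau^+_{w_\xi}G_n$ belongs to the range of $1-K_{w_\xi}$. We have $h(1/2)^2\ge1/4$, and $J_0\setminus\{1/2\}$ contributes at most $C/L$ to $\|h\|^2$.

On $J_k$ with $k\ge1$, the roles of the two half-lines are exchanged. The factor $\gamma_k$ is replaced by $\gamma_k^{-1}$, and the bound $16^{-\alpha k}$ is replaced by $16^{\alpha k}/r_k$. Since
\[
\gamma_k^{-1}\left(\frac{16^{\alpha k}}{r_k}\right)^2=\frac1{r_k},
\]
each estimate of Step 1 holds for $h$ with the same right-hand side. Thus \eqref{energy} holds for $h$, and
\begin{equation}\label{low}
1-K_{w_\xi}\left(\tfrac12,\tfrac12\right)\ge\frac{h(1/2)^2}{\|h\|^2}\ge1-CL^{-1/3}.
\end{equation}

\medskip
\noindent\textbf{Final step.}
By Lemma \ref{lemskeleton}(ii), each of \eqref{high} and \eqref{low} holds along a sequence $\xi\to1$. We choose $L$ so large that $CL^{-1/3}\le\delta$, and we let $g\in\mathcal{M}(s,\kappa)$ correspond to $w$ through \eqref{gtow}. By Propositions \ref{propcauchy} and \ref{propweight}, the probability that $1/2$ is occupied under $M_\xi^g$ is $K_{w_\xi}(1/2,1/2)$. This completes the proof. \qed

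\begin{rem}
Theorem \ref{thmosc} shows that the constant $1$ in Theorem \ref{thmrank} is optimal. Moreover, $K_{w_\xi}$ depends continuously on $\xi$. In our examples with $\delta<1/2$, the limit kernels therefore fill a whole segment $K_0+t\,\psi\otimes\psi$, where $t$ ranges over an interval of length at least $1-2\delta$. Its interior points are not projections.
\end{rem}

\begin{rem}
The oscillation is not caused by the randomization of $|\lambda|$. In our examples with $\delta<1/2$, the partition function of $\P_{w_\xi}$ tends to infinity, since otherwise the measures would converge by monotone convergence. Hence $|\lambda|\to\infty$ in probability. The measure $M^g_\xi$ is a mixture of its conditional measures given $|\lambda|=n$, which do not depend on $\xi$. These measures of fixed size therefore satisfy both inequalities of Theorem \ref{thmosc} as $n\to\infty$.
\end{rem}

\end{document}
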